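# Bipartite matching with large weights and small relative error is NC-equivalent to stable marriage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum weight perfect matching in bipartite graphs with $2n$ nodes and binary integer weights of absolute value at most $C$. We give a deterministic parallel algorithm whose output is exactly optimal after each weight is changed by at most an $\varepsilon$ fraction of itself. It makes at most $\log_2 n$ calls to a stable marriage solver, on instances of size polynomial in $n$, $\log C$ and $1/\varepsilon$. Its other steps take polylogarithmic time.

For $\varepsilon=n^{-\omega}$ with fixed $\omega\ge1$, the problem it solves is equivalent to stable marriage under NC Turing reductions. So is the exact problem of finding the lexicographically first perfect matching of a bipartite graph. The algorithm is also exact with high probability after a polynomially small random relative perturbation of arbitrary weights. The exact problem for all binary weights remains open.

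**Key words:** Parallel algorithms, Bipartite matching, Stable marriage, Comparator circuits

## 1 Introduction

A *perfect matching* of a bipartite graph is a set of edges that covers each node once. In the *maximum weight bipartite matching (MWBM) problem*, we seek a perfect matching of greatest total weight. When the edges are listed in some order, the *lexicographically first perfect matching* contains the first edge if possible, then the second if that is still possible, and so on. An *NC algorithm* uses polylogarithmic time and polynomially many processing elements. An *NC Turing reduction* is an NC algorithm that may call a solver for another problem and must accept any correct answer from it.

Karp, Upfal and Wigderson [2] and Mulmuley, Vazirani and Vazirani [3] placed MWBM in randomized NC for polynomially bounded weights. The existence of a bipartite perfect matching can now be decided in deterministic NC [4]. For binary weights, neither membership in NC nor P-completeness is known; see [5]. Fayyazi, Kaeli and Meleis [1] sought parallel running times that do not depend on the weights. They stated, without proof, that an NC algorithm for MWBM is equivalent to $NC=P$.

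The known obstacle is weaker than P-completeness. Rapidly decreasing weights encode the greedy maximal matching. That problem is complete for the class CC of problems reducible to comparator circuit evaluation, and so is stable marriage [6, 7, 8]. Perfect matching adds global feasibility constraints to the greedy choices, so it might be harder.

We show that, at any polynomial relative precision, it is no harder.

- With $\log_2 n$ calls to stable marriage, we find a matching that is exactly optimal after a relative change of $n^{-\omega}$ in each weight (Theorem 4). The fixed parameter $\omega$ adjusts the accuracy and the instance size, but not the number of calls.
- The lexicographically first bipartite perfect matching problem is equivalent to stable marriage under NC Turing reductions. It is in NC if and only if $CC\subseteq NC$ (Theorem 5).
- After a small random relative perturbation of arbitrary weights, the same algorithm finds the exact optimum with high probability (Theorem 6).

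Rounding away the small weights does not give this guarantee, because every weight counts at its own scale. These results are reductions and give no unconditional speedup. They also do not settle exact MWBM on instances where large weights cancel to more than polynomial precision.

The closest earlier technique is that of Crawford and Knoer [9], who solve assignment markets as stable matching problems with discrete salaries. Kavitha [10] obtains maximum size matchings from stable matchings with levels. An evenly spaced salary grid has exponential size in our setting. We use a floating-point grid, which is accurate only near zero, and design the market so that its median price is zero. The remaining errors are then confined to groups of at most half the nodes, which we solve recursively.

We also examine the basis method proposed in [1]. Its exponential basis can be replaced by one of size $O(n^2\log n)$, while size $\Omega(n\log n)$ is necessary. However, the search step of that method is NP-hard (Theorem 7), so we do not use it.

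Section 2 gives definitions. Section 3 constructs the market, and Section 4 gives the algorithm. Section 5 derives the exact results. Section 6 treats bases and is independent of the others.

## 2 Definitions and preliminary results

Let $G(U,V,E)$ be a bipartite graph that has a perfect matching, with $|U|=|V|=n\ge2$. The weights $w(u,v)$ are integers of either sign and of absolute value at most $C$, where $C\ge2$. We write $M(u)$ for the partner of $u$ in a perfect matching $M$. For a second perfect matching $M'$, put
$$\Delta_u=w(u,M'(u))-w(u,M(u)).$$
For $0<\varepsilon\le1/2$, we call $M$ **$\varepsilon$-optimal** if every perfect matching $M'$ satisfies
$$\sum_{u\in U}\Delta_u\;\le\;\varepsilon\sum_{u\in U}|\Delta_u|. \tag{1}$$
Both sides add over the cycles of the symmetric difference $M\oplus M'$. It therefore suffices to check (1) when that difference is one cycle.

Suppose we add $\varepsilon|w(e)|$ to the weight of each edge $e\in M$ and subtract $\varepsilon|w(e)|$ from the weight of every other edge. Since $\sum_u|\Delta_u|\le\sum_{e\in M\oplus M'}|w(e)|$, an $\varepsilon$-optimal matching $M$ has maximum weight for these new weights.

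Adding a constant to all weights at a node of $U$ does not affect (1). The *spread* of a graph is the largest difference between the weights of two edges at the same node of $U$.

A *stable marriage instance* has equally many men and women, with strict and complete preference lists. The task is to find any stable marriage, and one always exists [11].

It is convenient to use a more flexible model. A *market* has men, women and *contracts*. Each contract joins a man and a woman, and several contracts may join the same pair. Each person strictly ranks his or her contracts and prefers any of them to being unmatched. A set of disjoint contracts is *stable* if no contract is preferred by both of its parties to what they hold. The next lemma uses a gadget of Cechlárová and Fleiner [12].

**Lemma 1:** A stable set of contracts can be found in NC with one call to stable marriage.

**Proof:** For a contract between a man $a$ and a woman $z$, create six people $x_0,\dots,x_5$, indexed modulo 6. Those with even indices are women. Each $x_i$ ranks $x_{i+1}$ first and $x_{i-1}$ last. Between these choices, $x_0$ lists $a$ and $x_3$ lists $z$. Replace the contract by $x_0$ in the list of $a$ and by $x_3$ in the list of $z$.

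Consider a stable matching for these lists. Every $x_i$ is matched, since otherwise it would block with $x_{i-1}$. The gadget has three men and three women, so $a$ is matched to $x_0$ exactly when $z$ is matched to $x_3$. Select the contract in that case.

Otherwise the six people are matched around their cycle, and either $x_0$ or $x_3$ has its last choice. By stability, $a$ or $z$, respectively, holds something better than this contract. The selected contracts are therefore stable.

To obtain complete lists, equalize the two sides with dummy people and append the missing names to each list. Deleting the originally unlisted pairs from a stable marriage leaves a stable matching for the original lists. □

## 3 Providing prices with median zero

For a number $q$, write $\|q\|=\max(1,|q|)$.

**Lemma 2:** Let a bipartite graph have $k\ge2$ nodes on each side, a perfect matching, and integer weights in $[0,W]$, where $W\ge1$. Let $\eta\le1/(8k)$ be a power of two. Using one market of size polynomial in $k$, $1/\eta$ and $\log(2W)$, and NC computation, we can find a perfect matching $M_0$ and prices $p_v$, for $v\in V$, with the following properties.

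- **Property 1.** $|p_v|\le2kW$ for every $v$.
- **Property 2.** At most $k/2$ prices are positive, and at most $k/2$ are negative.
- **Property 3.** Every edge $(u,v)$ satisfies
$$s(u,v):=\bigl(p_v-w(u,v)\bigr)-\bigl(p_{M_0(u)}-w(u,M_0(u))\bigr)\ge-\eta\|p_v\|.$$

**Proof:** Let $R$ be the power of two in $[4kW,8kW)$. Let $Q$ consist of the numbers in $[-R,R]$ of the form $\pm j2^i\eta$, with integers $i\ge0$ and $0\le j\le2/\eta$. This grid has $O(\eta^{-1}\log R)$ points, including $0$ and $\pm R$. For $q\in Q\setminus\{R\}$, the next grid point $q^+$ satisfies
$$q^+-q\le\eta\|q\|\le W.$$

*The market.* Let $D$ be the power of two in $(k,2k]$, so that $D\ge4$. Each $u\in U$ has $D-1$ copies, which are men. Each $v\in V$ has $D$ copies, which are women. Of these, $D-2$ are *ordinary* and have floor $-R$. The other two are *reserves* and have floor $0$.

For every edge $(u,v)$, join each copy of $u$ to each copy of $v$ by one contract for every $q\in Q$ strictly above the woman's floor. Women prefer a larger $q$, and men prefer a smaller $q-w(u,v)$. Ties are broken arbitrarily.

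Take any stable set of contracts. For a woman $z$, let $r(z)$ be the value $q$ in her contract, or her floor if she is unmatched. For a man $a$, let $c(a)$ be the value $q-w(u,v)$ in his contract, or $+\infty$ if he is unmatched. Define $p_v$ as the minimum of $r(z)$ over the copies $z$ of $v$.

If $(u,v)$ is an edge and $p_v<R$, then every copy $a$ of $u$ satisfies
$$c(a)\le p_v^+-w(u,v). \tag{2}$$
Otherwise $a$ and a copy of $v$ attaining the minimum would both prefer their contract at $p_v^+$.

We use two facts.

- **(A)** If $p_v>0$, all $D$ copies of $v$ are matched, because their values exceed their floors.
- **(B)** If $p_v<0$, neither reserve of $v$ is matched. Indeed, (2) applied to the partner of a matched copy $z$ gives $r(z)\le p_v^+\le0$.

*Property 1.* Suppose that some price exceeds $2kW$. One of the $k$ intervals $(2jW,2(j+1)W]$, $0\le j<k$, then contains no price. Call it $(t,t+2W]$, and let $S\subseteq V$ be the nonempty set of nodes priced above it.

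Let $X\subseteq U$ consist of the nodes that have a copy matched to a copy of a node in $S$. Such a man has $c(a)>t+W$. A neighbor outside $S$ would give $c(a)\le t+W$ by (2). Hence all neighbors of $X$ lie in $S$, and $|X|\le|S|$ because the graph has a perfect matching. But (A) gives $D|S|\le(D-1)|X|$, a contradiction. Thus every price is at most $2kW<R$, and (2) shows that every man is matched.

Now suppose that some price is below $-2kW$. In the same way, there is $t\ge0$ such that $[-t-2W,-t)$ contains no price and the set $S$ of nodes priced below this interval is nonempty. By (2), every copy of a neighbor of $S$ has $c(a)<-t-W$. A contract with a copy of a node outside $S$ would give $c(a)\ge-t-W$. Since $S$ has at least $|S|$ neighbors, at least $(D-1)|S|$ men are matched to copies of nodes in $S$. By (B), at most $(D-2)|S|$ of those copies are matched. This contradiction proves Property 1.

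*Property 2.* Every price exceeds $-R$, so every ordinary woman is matched. The number of matched reserves is therefore $k(D-1)-k(D-2)=k$, and the other $k$ reserves are unmatched. By (A), each positive price accounts for two matched reserves. By (B), each negative price accounts for two unmatched reserves.

*Property 3.* Identify the copies of each node. The selected contracts become a bipartite multigraph with $k(D-1)$ edges and maximum degree at most $D$. When $D$ is a power of two, a bipartite multigraph of maximum degree at most $D$ can be partitioned into $D$ matchings in NC [13]. One of these has at least $k-k/D>k-1$ edges. Take it as $M_0$.

For each $u$, some copy $a$ of $u$ is matched to a copy of $M_0(u)$. For every edge $(u,v)$, inequality (2) gives
$$p_{M_0(u)}-w(u,M_0(u))\le c(a)\le p_v+\eta\|p_v\|-w(u,v).$$
This is Property 3. □

We call $s(u,v)$ the *slack* of the edge. Slacks vanish on $M_0$. For any two perfect matchings $M$ and $M'$,
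$$\Delta_u=p_{M'(u)}-p_{M(u)}+s(u,M(u))-s(u,M'(u)). \tag{3}$$
The prices cancel when (3) is summed over $U$ or over an alternating cycle. In particular, the total slack of $M$ equals $w(M_0)-w(M)$.

## 4 Adjustable parallel algorithm

Set $\theta=1/(8n^2)$, and let $\eta$ be the largest power of two not exceeding $\varepsilon/(160n^5)$. These values stay fixed throughout the recursion. On a graph with $k\le n$ nodes on each side and spread $\sigma$, the algorithm proceeds as follows.

1. If $k=1$, return the only edge.
2. At each node of $U$, subtract the smallest incident weight from all incident weights. Apply Lemma 2 with $W=\max(1,\sigma)$.
3. *Link* two nodes $v,v'\in V$ if $|p_v-p_{v'}|<\theta\min(|p_v|,|p_{v'}|)$. Call the connected components *groups*. For each group $\Gamma$, put $P_\Gamma=\max_{v\in\Gamma}\|p_v\|$.
4. Let $G_\Gamma$ consist of $\Gamma$, its partners under $M_0$, and the edges between them of slack at most $\theta P_\Gamma$. Solve all the graphs $G_\Gamma$ recursively, in parallel, and return the union $M$ of the answers.

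Each $G_\Gamma$ has a perfect matching, namely the restriction of $M_0$. Linked nodes have nonzero prices of the same sign, and a node of price zero forms a group by itself. By Property 2, every group has at most $k/2$ nodes.

Two nodes of a group are joined by at most $n-1$ links, and $(1+\theta)^n\le2$. Hence, for $v,v'\in\Gamma$,
$$P_\Gamma\le2\|p_v\|\qquad\text{and}\qquad |p_v-p_{v'}|\le(n-1)\theta P_\Gamma.$$
The slacks of the edges of $G_\Gamma$ lie in $[-\theta P_\Gamma,\theta P_\Gamma]$. By the definition of slack, the spread of $G_\Gamma$ therefore satisfies
$$\sigma_\Gamma\le(n+1)\theta P_\Gamma\le2n\theta P_\Gamma. \tag{4}$$

The next lemma shows that the recursive calls preserve the accuracy of the prices.

**Lemma 3:** In every call, the weight of the output $M$ is within $4n\eta k\sigma$ of the maximum. If $k\ge2$, every edge $(u,v)\in M$ has slack at most $4n\eta\|p_v\|$.

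**Proof:** We use induction on $k$. The case $k=1$ is immediate.

By induction and (4), the answer for $G_\Gamma$ falls short of the optimum for that graph by at most
$$4n\eta|\Gamma|\cdot2n\theta P_\Gamma=\eta|\Gamma|P_\Gamma.$$
It falls short of the restriction of $M_0$ by no more than this. Thus
$$\sum_{(u,v)\in M,\;v\in\Gamma}s(u,v)\le\eta|\Gamma|P_\Gamma. \tag{5}$$
Each term is at least $-\eta P_\Gamma$. Each term is therefore at most $2n\eta P_\Gamma\le4n\eta\|p_v\|$, which is the second claim.

The first claim is trivial when $\sigma=0$. Otherwise $W=\sigma$, and Property 1 gives $\|p_v\|\le2n\sigma$ for all $v$. Summing (5) over the groups gives $w(M_0)-w(M)\le2n\eta k\sigma$. Summing Property 3 over a maximum weight perfect matching $M^*$ gives $w(M^*)-w(M_0)\le2n\eta k\sigma$. Adding these bounds proves the claim. □

**Theorem 4:** Given a bipartite graph with $2n$ nodes, a perfect matching, and integer weights of absolute value at most $C$, the algorithm finds an $\varepsilon$-optimal perfect matching. Put $L=n\varepsilon^{-1}\log_2 C$. The algorithm makes at most $\log_2 n$ calls to stable marriage, each of size $L^{O(1)}$. Its other steps take $(\log L)^{O(1)}$ time on $L^{O(1)}$ processing elements.

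**Proof:** We prove by induction on $k$ that every call returns an $\varepsilon$-optimal matching. Let $k\ge2$, let $M'$ differ from the output $M$ on one cycle, and put $g=\sum_u\Delta_u$. We may assume $g>0$, so that $g\ge1$.

Choose a node $v^*\in V$ on the cycle whose price has the largest absolute value. Put
$$P=\|p_{v^*}\|\qquad\text{and}\qquad\gamma=5n^2\eta\le\frac{\varepsilon\theta}{4n}.$$
By (3), $g$ is the total slack of the $M$-edges of the cycle minus the total slack of its $M'$-edges. By Lemma 3, each of these $M$-edges has slack at most $4n\eta P$. By Property 3, every edge of the cycle has slack at least $-\eta P$. It follows that
$$1\le g\le\gamma P.$$
Since $g>0$, the same bounds show that no $M'$-edge of the cycle has slack above $\gamma P$. So every edge of the cycle satisfies $|s|\le\gamma P$. Also $P>1$, and hence $P=|p_{v^*}|$.

Let $\Gamma$ be the group of $v^*$. There are two cases.

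*Every node of $V$ on the cycle lies in $\Gamma$.* The nodes of $U$ on the cycle are their partners under $M$, so they belong to $G_\Gamma$. Every edge of the cycle has slack at most $\gamma P\le\theta P_\Gamma$. The whole cycle therefore lies in $G_\Gamma$, and (1) follows by induction.

*Some node $v\in V$ on the cycle lies outside $\Gamma$.* We claim that $|p_v-p_{v^*}|\ge\theta P/2$. This is clear if $|p_v|\le P/2$. Otherwise it holds because $v$ and $v^*$ are not linked. Going from $v$ to $v^*$ and back around the cycle, we obtain
$$\sum_u|p_{M'(u)}-p_{M(u)}|\ge\theta P.$$
By (3),
$$\sum_u|\Delta_u|\ge\theta P-2n\gamma P\ge\theta P/2.$$
Since $g\le\gamma P\le\varepsilon\theta P/2$, inequality (1) holds in this case too.

The number of nodes at least halves at each level, so at most $\log_2 n$ levels use a market. The markets of one level form a disjoint union, which Lemma 1 solves with one call. Spreads never exceed $2C$, so this union has size $L^{O(1)}$. The remaining steps consist of sorting, connected components, edge coloring, and arithmetic on numbers of $O(\log(nC/\varepsilon))$ bits. All of these are in NC. □

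## 5 Exact solutions and equivalence

The *greedy matching* of a bipartite graph with ordered edges is obtained by scanning the edges and taking each one whose ends are still free. We use two published results [6, 7, 8]. Deciding whether an edge belongs to the greedy matching is CC-complete under logarithmic space reductions. The pairs of the man-optimal stable marriage can be decided in CC.

**Theorem 5:** For every fixed $\omega\ge1$, the following problems are equivalent under NC Turing reductions:

1. finding a stable marriage;
2. finding an $n^{-\omega}$-optimal perfect matching of a bipartite graph with binary integer weights;
3. finding a $1/2$-optimal perfect matching of such a graph;
4. finding the lexicographically first perfect matching of a bipartite graph;
5. evaluating a comparator circuit.

In problems 2–4 the graph is assumed to have a perfect matching. Each of the five problems has an NC algorithm if and only if $CC\subseteq NC$.

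**Proof:** Theorem 4 reduces problem 2 to problem 1. A solution of problem 2 also solves problem 3.

To reduce problem 4 to problem 3, give the $i$th of the $m$ edges weight $4^{m-i}$. Let $M'$ be the lexicographically first perfect matching, and let $M$ be any other perfect matching. The first edge $e$ of $M\oplus M'$ belongs to $M'$, and all later edges together weigh less than $w(e)/3$. Therefore
$$\sum_u\Delta_u>\tfrac23w(e)\qquad\text{and}\qquad\sum_u|\Delta_u|<\tfrac43w(e).$$
Thus $M'$ is the only $1/2$-optimal matching.

To reduce problem 5 to problem 4, it suffices to compute a greedy matching. Add nodes and edges to make the graph complete and balanced, placing the new edges last. Every matching now extends to a perfect matching. The original edges in the lexicographically first perfect matching are therefore exactly the greedy matching.

Finally, problem 1 reduces to problem 5 by the cited results. □

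In particular, a P-hardness proof for any of problems 2–4 would make stable marriage P-hard under NC Turing reductions. We do not claim that problem 4 has a many-one reduction to comparator circuits.

The next theorem adapts the threshold argument of the isolation lemma [3], also used in smoothed analysis [14], to weights of very different sizes.

**Theorem 6:** Let $G$ have $m$ edges, a perfect matching, and arbitrary integer weights. Let $1\le T\le J$ be integers. Multiply each weight $w(e)$ by an independent uniform integer $\xi_e\in\{J+1,\dots,J+T\}$, and put $\varepsilon=1/(16nJ)$. With probability at least $1-m/T$, every $\varepsilon$-optimal matching for the new weights has maximum weight for the new weights.

**Proof:** Suppose that $M$ is $\varepsilon$-optimal but not optimal, and let $M^*$ be optimal. Some cycle $Z$ of $M\oplus M^*$ improves $M$ by an amount $g>0$. Let $e$ be an edge of $Z$ whose new weight has the largest absolute value. Then $w(e)\ne0$, and (1) gives
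$$g\le2n\varepsilon|w(e)|\xi_e\le|w(e)|/4.$$
The matchings $M^*$ and $M^*\oplus Z$ disagree on $e$ and differ in weight by $g$. So the best perfect matching containing $e$ and the best one avoiding $e$ differ in weight by at most $|w(e)|/4$.

Fix an edge $e$ with $w(e)\neq0$ for which both kinds of matching exist, and condition on all the other multipliers. The difference between the two best weights is $w(e)\xi_e$ plus a constant. Its absolute value is at most $|w(e)|/4$ for at most one value of $\xi_e$. A union bound over the edges completes the proof. □

For example, take $T=n^3$ and $J=n^{\omega+3}$ for a fixed integer $\omega\ge1$. Apart from the common factor $J$, each weight changes by a fraction of at most $n^{-\omega}$. The algorithm then solves the perturbed instance exactly with probability at least $1-1/n$, using $\log_2 n$ stable marriage instances of polynomial size.

## 6 Single-cycle bases

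For a perfect matching $b$ of $K_{n,n}$, the *feasible set* $\Phi(b)$ of [1] consists of the perfect matchings that differ from $b$ on at most one cycle. A *basis* is a family of matchings whose feasible sets cover all perfect matchings. The method of [1] asks for a polynomial basis and an NC search of each feasible set. The basis constructed there has exponential size.

**Theorem 7:** The smallest basis has size $\Omega(n\log n)$ and at most $\lceil n^2\ln n\rceil$. Finding a maximum weight matching in $\Phi(b)$ is NP-hard, even for weights 0 and 1.

**Proof:** Identify matchings with permutations. Then $\pi\in\Phi(b)$ exactly when $b^{-1}\pi$ has at most one *nontrivial* cycle, meaning a cycle of length at least two.

*Upper bound.* For fixed $\pi$ and uniformly random $b$, the permutation $b^{-1}\pi$ is an $n$-cycle with probability $1/n$. Thus $\lceil n^2\ln n\rceil$ random permutations fail to form a basis with probability at most $n!\,n^{-n}<1$.

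*Lower bound.* Let $B$ be a family of at most $cn\log n$ permutations, where $c>0$ is a small constant and logarithms are in base two. Choose $\pi$ uniformly, and put $\rho_b=b^{-1}\pi$. Call $b\in B$ *near* if $\rho_b$ has at most two nontrivial cycles. For near $b$, let $H_b$ be the entropy of the cycle of $\rho_b$ that contains a uniformly random point. Put $H_b=0$ for the other members of $B$.

The probability that $\rho_b$ consists of $j$ fixed points and two nontrivial cycles of lengths $a\le a'$ is at most $1/(j!\,aa')$. With a single nontrivial cycle, of length $a'$, the probability is $1/(j!\,a')$. The cases $j>n/2$ have exponentially small total probability. In the other cases $a'\ge n/4$ and
$$H_b\le\frac an\Bigl(2+\log\frac na\Bigr)+\frac jn(2+\log n),$$
where the first term is omitted if there is only one nontrivial cycle. Summing over $a$ and $j$ gives
$$\Pr[b\text{ is near}]=O\Bigl(\frac{\log n}{n}\Bigr)\qquad\text{and}\qquad \mathbb E\,H_b=O\Bigl(\frac1n\Bigr).$$
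By Markov's inequality, for small $c$ we can fix $\pi$ so that $O(\log^2n)$ members are near and $\sum_bH_b\le\frac12\log n$.

Color each point by the list of its cycles in $\rho_b$, over all near $b$. The color of a random point has entropy at most $\frac12\log n$. By Jensen's inequality, at least $n^{3/2}$ ordered pairs $(x,y)$ have the same color. Only $O(n\log^2n)$ pairs satisfy $x=y$, or $y=\rho_b^{\pm1}(x)$ for some near $b$. For large $n$, choose a pair of the same color outside these exceptions, and let $\tau$ be the transposition of $x$ and $y$.

For near $b$, multiplication by $\tau$ splits a cycle of $\rho_b$ into two nontrivial cycles. For every other $b$, the permutation $\rho_b$ has at least three nontrivial cycles, and a transposition lowers this number by at most one. Hence $\pi\tau$ lies in no feasible set, and $B$ is not a basis.

*Hardness.* Given a loopless directed graph on $n$ nodes, let $b$ be the identity. Set $w(u_i,v_j)=1$ if $(i,j)$ is an arc, and $0$ otherwise. Then $\Phi(b)$ contains a matching of weight $n$ exactly when the directed graph has a Hamiltonian cycle. □
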